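\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Gram}{\mathrm{Gram}}

\title{Fast Mixing from Every Initial Set\\ for Strongly Rayleigh Measures and DPPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Jegelka and Sra introduced an add--delete--exchange chain for strongly Rayleigh (SR) measures $\pi$ on subsets of $N$ items. Their mixing time bound grows with $N^2\log\pi(X_0)^{-1}$, where $X_0$ is the initial set. Hermon and Salez reduced this term to $N^2\log\log\pi(X_0)^{-1}$. Neither term is bounded by any function of $N$. We prove a bound for all SR measures that charges only for the scales at which inclusion probabilities actually occur. It follows that the chain mixes in $O(N^3\log^2N)$ steps from every initial set, for every Determinantal Point Process (DPP) and every $k$-DPP. The exponent is optimal: we construct DPPs that need $N^{3-o(1)}$ steps. We also obtain polynomial mixing from every initial set for all SR measures with a polynomial-size algebraic parametrization. A further bound is unaffected by external fields and gives the optimal order $N^2\log N$ for arbitrarily weighted spanning trees.
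\end{abstract}

\section{Introduction}

Strongly Rayleigh (SR) measures \cite{BBL} model random subsets whose items repel one another. They include weighted spanning trees and Determinantal Point Processes (DPPs) \cite{KT}. A simple way to sample from such a measure $\pi$ is to propose adding, deleting or exchanging an item, and to accept by the Metropolis rule. Each step evaluates one new weight. The main theorem of Li, Jegelka and Sra \cite[Theorem 2]{LJS} states that their chain of this kind, on $N$ items, has mixing time
\begin{equation}\label{eq:ljs}
\tau_{X_0}(\eps)\le 2N^2\bigl(u_0+\log\eps^{-1}\bigr),\qquad u_0=\log\binom{N}{|X_0|}+\log\pi(X_0)^{-1}.
\end{equation}
The modified log-Sobolev inequality of Hermon and Salez \cite{HS} improves the dependence on the initial set to $\log\log\pi(X_0)^{-1}$. To our knowledge this is the best previous bound for the chain.

Both bounds diverge for fixed $N$ as the weights degenerate, for instance when the feature vectors of a DPP approach linear dependence. So they do not decide whether the worst-case mixing time is polynomial in $N$, even for DPPs. In this paper we replace the dependence on $\pi(X_0)$ by a structural quantity, and we show that the worst-case mixing time for DPPs is $N^{3+o(1)}$.

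\paragraph{Contributions.} All our results concern the chain of \cite{LJS}, started anywhere in the support.
\begin{itemize}
\item[--] For every SR measure we prove $\tau_{X_0}(\eps)\le 16N^2\Lambda(u_0)+20N^2\log(8N/\eps)$ (Theorem~\ref{thm:main}). The quantity $\Lambda(u_0)$ is a weighted count of scales. It never exceeds the positive part of $\log\log\pi(X_0)^{-1}$, and it stays bounded as the weights degenerate.
\item[--] We prove a second bound for SR measures that is invariant under external fields (Theorem~\ref{thm:fields}). For weighted spanning trees it is $O(N^2\log(N/\eps))$.
\item[--] For every DPP and $k$-DPP we prove $\tau_{X_0}(\eps)=O(N^3\log^2N+N^2\log\eps^{-1})$, with no dependence on the kernel or on $X_0$ (Theorem~\ref{thm:dpp}). Theorem~\ref{thm:param} gives such a bound for all algebraically parametrized SR measures.
\item[--] We construct DPPs that need $N^{3-o(1)}$ steps (Theorem~\ref{thm:lower}). Thus the exponent $3$ is sharp, and the $\log\log$ term of \cite{HS} cannot simply be replaced by $\log N$.
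\end{itemize}

\paragraph{Related work.}
The bound \eqref{eq:ljs} rests on the analysis of homogeneous SR measures by Anari, Oveis Gharan and Rezaei \cite{AOR}, who handle the initial set of a $k$-DPP by a separate greedy algorithm. Much later work studies the \emph{down-up walk}, in which one step evaluates up to order $N$ weights. Its spectral gap was bounded in \cite{ALOV} and its entropy contraction in \cite{CGM}. See \cite{ALV} for faster sampling after preprocessing and \cite{Ercan} for recent sharp functional inequalities.

The closest result is that of Anari, Liu, Oveis Gharan, Vinzant and Vuong \cite{ALOVV}: the down-up walk on $k$-sets mixes in $O(k\log(k/\eps))$ steps from every initial set. We borrow their plan of first reaching a warm start and then applying entropy contraction. Their first phase uses the fact that the walk is warm once each item has been resampled from its full conditional law. Theorem~\ref{thm:lower} shows that the Metropolis chain behaves differently: from a bad start it needs a factor $N^{1-o(1)}$ more weight evaluations. Our upper bounds sharpen the analysis of the Metropolis chain, and do not reduce the $O(N^2\log N)$ evaluations achieved by the down-up walk.

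Our count of scales is a polynomial analogue of a lemma of Goemans on geometrically decreasing subset sums \cite{Radzik,GGJ}. Its proof uses the pigeonhole argument of Siegel's lemma. At low temperature the chain becomes a randomized local search for a large determinant; the usual bounds for such searches depend on the initial volume (see, e.g., \cite{OK}). Our lower bound uses lexicographic costs, as in the study of the Random-Edge rule on Klee--Minty cubes \cite{GHZ}.

\subsection{Background and Formal Setup}

Let $V=[N]$ with $N\ge2$, and put $n=2N$. A probability measure $\pi$ on $2^V$ is SR if $\sum_S\pi(S)\prod_{i\in S}z_i\ne0$ whenever all $\Im z_i>0$. A DPP is a measure with $\Pr[Z\subseteq S]=\det K_Z$ for a Hermitian matrix $0\preceq K\preceq I$. A $k$-DPP has $\pi(S)\propto\det L_S$ on sets of size $k$, for a Hermitian matrix $L\succeq0$. The \emph{symmetric homogenization} of $\pi$ is
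\[
\mu(T)=\pi(T\cap V)\binom{N}{|T\cap V|}^{-1},\qquad T\subseteq[n],\ |T|=N.
\]
Algorithm~\ref{alg} is reversible with respect to $\mu$. Each exchange is proposed with probability
\[
p=1/(2N^2).
\]
The projection $X_t=T_t\cap V$ is the add--delete--exchange chain of \cite{LJS}.\footnote{The factor in its deletion step is $(N-|S|+1)/|S|$. The pseudocode in \cite{LJS} prints the reciprocal. We use the chain defined by the homogenization, which is the subject of their theorem.} For $0<\eps<1$, the mixing time $\tau_{X_0}(\eps)$ is the first time from which the law of $X_t$ stays within total variation distance $\eps$ of $\pi$. We always assume $\pi(X_0)>0$. Our upper bounds are proved for $(T_t)$, and so hold for both chains. Logarithms are natural, and constants in $O(\cdot)$ are absolute.

\begin{algorithm}[h]
\caption{The exchange chain of \cite{LJS}}\label{alg}
\begin{algorithmic}
\Require $T_0\subseteq[n]$ with $|T_0|=N$ and $T_0\cap V=X_0$
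\For{$t=0,1,2,\dots$}
\State Pick $i\in T_t$ and $j\in[n]\setminus T_t$ uniformly, and let $T'=T_t-i+j$
\State $T_{t+1}\gets T'$ with probability $\frac12\min\{1,\mu(T')/\mu(T_t)\}$; otherwise $T_{t+1}\gets T_t$
\EndFor
\end{algorithmic}
\end{algorithm}

We use two known results.

\begin{theorem}[Properties of SR measures \cite{BBL,Branden}]\label{thm:sr}
DPPs and $k$-DPPs are SR. The SR class is closed under symmetric homogenization and under conditioning on the presence or absence of an item. Under an SR measure, increasing events that depend on disjoint sets of items are nonpositively correlated. The support of a homogeneous SR measure is the set of bases of a matroid.
\end{theorem}

\begin{theorem}[Entropy contraction \cite{CGM}; see also {\cite[Lemma 21]{ALOVV}}]\label{thm:cgm}
Let $\mu$ be an SR measure on sets of size $N$. Let $P_{\rm du}$ be the chain that removes a uniform item from $T$, and then moves to an $N$-set containing the remaining items, chosen with probability proportional to $\mu$. Then $\KL(\nu P_{\rm du}\|\mu)\le(1-1/N)\KL(\nu\|\mu)$ for every law $\nu$ on the support of $\mu$.
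\end{theorem}

\section{Mixing for Strongly Rayleigh Distributions}

Let $\mathbf T\sim\mu$. Define the \emph{cost} of a set $Z\subseteq[n]$ by
\[
c(Z)=-\log\Pr[Z\subseteq\mathbf T]\in[0,\infty].
\]
The cost is monotone in $Z$, and $c(T_0)=u_0$. For $x>0$ let
\[
\sigma(x)=\min\Bigl\{|Z|:\ \frac{x}{8n}\le c(Z)\le 2x\Bigr\},
\]
with $\sigma(x)=\infty$ if there is no such set. Since $c(\emptyset)=0$, we have $\sigma\ge1$. Put
\begin{equation}\label{eq:Lambda}
\Lambda(u)=\int_{4n^2}^{u}\frac{dx}{x\,\sigma(x)}\quad\text{for }u\ge4n^2,\qquad \Lambda(u)=0\quad\text{for }u<4n^2 .
\end{equation}
A scale at which no cost occurs contributes nothing to $\Lambda$. A scale reached only by sets of at least $s$ items is discounted by a factor $s$.

\begin{theorem}\label{thm:main}
For every SR measure $\pi$ and every initial set,
\begin{equation}\label{eq:main}
\tau_{X_0}(\eps)\le16N^2\Lambda(u_0)+20N^2\log(8N/\eps).
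\end{equation}
\end{theorem}

The crude estimate $\sigma\ge1$ gives $\Lambda(u_0)\le\max\{0,\log\log\pi(X_0)^{-1}\}$. This recovers the order of the bound in \cite{HS}, up to an additive $O(N^2\log N)$. Section~\ref{sec:dpp} gives bounds on $\Lambda(\infty)$ that do not involve the weights at all.

The proof has two parts. The first is a standard comparison with the down-up walk.

\begin{lemma}\label{lem:warm}
Let $u\ge1$. Suppose that, with probability at least $1-\eps/2$, the chain visits a state of cost at most $u$ by time $t_1$. Then $\tau_{X_0}(\eps)\le t_1+\lceil2N^2\log(2u/\eps^2)\rceil$.
\end{lemma}

\begin{proof}
Let $P$ be the transition matrix of Algorithm~\ref{alg}. For neighbors $T\neq T'$ we have $P_{\rm du}(T,T')\le\frac1N\min\{1,\mu(T')/\mu(T)\}$, and also $P(T,T)\ge\frac12$. Hence $P=\frac1{2N}P_{\rm du}+(1-\frac1{2N})P'$ for a stochastic matrix $P'$ that preserves $\mu$. By convexity, data processing and Theorem~\ref{thm:cgm}, $P$ contracts relative entropy by the factor $1-p$. Since $\KL(\delta_T\|\mu)=c(T)$, Pinsker's inequality gives
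\[
\|P^t(T,\cdot)-\mu\|_{\rm TV}\le\sqrt{c(T)e^{-pt}/2}.
\]
This is at most $\eps/2$ when $c(T)\le u$ and $t\ge2N^2\log(2u/\eps^2)$. Now apply the strong Markov property at the first visit to such a state.
\end{proof}

The second part shows that a costly state either has many good exchanges or contains a small costly subset. The function $\Lambda$ turns this alternative into a uniform drift.

\begin{lemma}\label{lem:drift}
If $c(T)>8n^2$, then
$\E\bigl[e^{\Lambda(c(T_{t+1}))}\mid T_t=T\bigr]\le(1-p/8)\,e^{\Lambda(c(T))}$.
\end{lemma}

\begin{proof}
Write $u=c(T)$. For $i\in T$ and $j\notin T$ put
\[
W_{ij}=\frac{\mu(T-i+j)}{\mu(T)},\qquad m_j=\log\Bigl(1+\sum_{i\in T}W_{ij}\Bigr).
\]
Then $e^{-m_j}=\Pr[\mathbf T=T\mid\mathbf T\subseteq T+j]\ge\mu(T)$, so $m_j\le u$.

By Theorem~\ref{thm:sr}, conditioning on the absence of further items outside $Z$ can only increase the probability of $Z\subseteq\mathbf T$. We use this twice. First, reveal the items outside $T$ in some order. Given that the earlier ones are absent, $j$ is absent with probability at least $\Pr[j\notin\mathbf T\mid\mathbf T\subseteq T+j]=e^{-m_j}$. Multiplying gives the Hadamard-type inequality $u\le\sum_jm_j$. Call $j$ \emph{heavy} if $m_j\ge u/(2n)$. Then
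\begin{equation}\label{eq:heavy}
\sum_{j\text{ heavy}}m_j\ge u/2 .
\end{equation}
Second, for heavy $j$ let $Z_j=\{i\in T:W_{ij}\ge e^{m_j/2}\}$. Then
\[
\Pr[Z_j\subseteq\mathbf T]\le\Pr[Z_j\subseteq\mathbf T\mid\mathbf T\subseteq T+j]
=e^{-m_j}\Bigl(1+\sum_{i\in T\setminus Z_j}W_{ij}\Bigr)\le ne^{-m_j/2}.
\]
Therefore
\[
u\ge c(Z_j)\ge \frac u{4n}-\log n\ge \frac u{8n}.
\]
In particular $Z_j\ne\emptyset$, and $\sigma(x)\le|Z_j|$ for all $x\in[u/2,u]$.

For $j$ heavy and $i\in Z_j$, the exchange of $i$ for $j$ occurs with probability $p$ and lowers the cost by at least $m_j/2$. Since $u-m_j/2\ge u/2\ge4n^2$, it lowers $\Lambda$ by at least $m_j/(2u|Z_j|)$, a number in $[0,\frac12]$. On that interval $1-e^{-y}\ge3y/4$. So by \eqref{eq:heavy}, these exchanges contribute at most
\[
-\frac{3p}4\sum_{j\text{ heavy}}|Z_j|\frac{m_j}{2u|Z_j|}\le-\frac{3p}{16}
\]
to the expected relative change of $e^\Lambda$.

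An exchange that raises the cost by $y>0$ occurs with probability $pe^{-y}$. Since $\sigma\ge1$, it multiplies $e^\Lambda$ by at most $1+y/u$. There are at most $N^2$ such exchanges, and together they contribute at most $pN^2/(eu)\le p/16$. All remaining contributions are nonpositive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $e^\Lambda\ge1$, Lemma~\ref{lem:drift} shows that the cost stays above $8n^2$ up to time $t$ with probability at most $e^{\Lambda(u_0)-pt/8}$. This is at most $\eps/2$ at $t_1=\lceil16N^2(\Lambda(u_0)+\log(2/\eps))\rceil$. Lemma~\ref{lem:warm} with $u=32N^2$ adds $\lceil4N^2\log(8N/\eps)\rceil$ steps. The sum is at most the right side of \eqref{eq:main}.
\end{proof}

Some scales arise only from weights attached to single items, such as edge weights of a graph or quality scores of a DPP. The chain resolves all of these simultaneously. The following theorem is proved in Appendix~\ref{app:fields}.

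\begin{theorem}\label{thm:fields}
Let $\pi$ be SR. Suppose that on its support $\pi(S)\propto\exp\bigl(F(S)+\sum_{i\in S}\theta_i\bigr)$, where $|F|\le\Delta$ and $\theta\in\mathbb R^N$ is arbitrary. Then for every initial set,
\[
\tau_{X_0}(\eps)=O\bigl(N^2\log(N(\Delta+2)/\eps)\bigr).
\]
\end{theorem}

\noindent\textbf{Remarks.} Weighted spanning trees have $\Delta=0$, so they mix in $O(N^2\log(N/\eps))$ steps for all weights and all initial trees. The order $N^2\log N$ is optimal. Indeed, on a path with $N/2$ doubled edges the chain is a walk on the cube $\{0,1\}^{N/2}$ that flips each coordinate with probability $p$ per step.

\section{Mixing for Determinantal Point Processes}\label{sec:dpp}

We now bound $\Lambda(\infty)$ by algebraic arguments (\S\ref{sec:upper}), and show that the resulting exponent for DPPs is sharp (\S\ref{sec:lower}).

\subsection{Upper Bounds}\label{sec:upper}

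\begin{theorem}\label{thm:dpp}
For every DPP or $k$-DPP on $N$ items, $\Lambda(\infty)=O(N\log^2N)$. Hence, for every initial set,
\[
\tau_{X_0}(\eps)=O\bigl(N^3\log^2N+N^2\log\eps^{-1}\bigr).
\]
\end{theorem}

A related statement holds without determinantal structure. Say that a polynomial has \emph{size at most $h$} if it has integer coefficients, degree at most $h$, and sum of absolute values of coefficients at most $2^h$.

\begin{theorem}\label{thm:param}
Let $\pi$ be SR with $\pi(S)\propto w_S(y)$. Here $y\in\mathbb C^D$ is arbitrary, and the $w_S$ are polynomials of size at most $d$, with $1\le D\le d$. Then for every initial set,
\[
\tau_{X_0}(\eps)=O\bigl(N^2D\log(Nd)+N^2\log\eps^{-1}\bigr).
\]
\end{theorem}

Both proofs count scales. Call a sequence of sets $Z_1,\dots,Z_m$ of finite cost \emph{$\rho$-separated} if $c(Z_a)\ge\rho\,c(Z_{a+1})$ for $a<m$, and $c(Z_m)\ge\rho$. Let $I_s$ be the measure of $\{x\ge4n^2:\sigma(x)\le s\}$ with respect to $dx/x$. If $\rho\ge2$ and every $\rho$-separated sequence of sets of size at most $s$ has length at most $m$, then
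\begin{equation}\label{eq:cover}
I_s\le(m+1)\log(16n\rho).
\end{equation}
Indeed, a greedy choice covers the finite costs $c\ge\rho$ of such sets by at most $m$ intervals $[x,\rho x]$. A cost $c$ is relevant to $\sigma(x)$ only for $x\in[c/2,8nc]$, and costs below $\rho$ are relevant only for $x\le8n\rho$.

The next lemma says that $D$ parameters produce only $O(D)$ separated scales.

\begin{lemma}\label{lem:scales}
Let $h\ge100$ and $1\le D\le h$ be integers. Let $P_a,Q_a$, for $1\le a\le m$, be polynomials of size at most $h$ in $D$ variables, none of which vanishes at $y\in\mathbb C^D$. Put $\lambda_a=\log|Q_a(y)/P_a(y)|$. If $\lambda_a\ge2h\lambda_{a+1}$ for $a<m$ and $\lambda_m\ge2$, then $m<10D$.
\end{lemma}

\begin{proof}
Otherwise we may assume $m=10D$. For $\beta\in\{0,\dots,h-1\}^m$ let
\[
G_\beta=\prod_{a=1}^mP_a^{\beta_a}Q_a^{h-1-\beta_a}.
\]
These polynomials have degree at most $10h^3<h^4$, so together they involve at most $h^{4D}$ monomials. The sum of $G_\beta$ over any set of indices has integer coefficients of absolute value at most $h^m2^{10h^3}\le2^{20h^3}$. Hence there are at most $2^{h^{4+4D}}$ different sums, while there are $2^{h^{10D}}$ sets of indices. Two sets must have the same sum. Subtracting, evaluating at $y$ and dividing by $\prod_aQ_a(y)^{h-1}$ gives
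\[
\sum_\beta\xi_\beta\prod_a\bigl(P_a(y)/Q_a(y)\bigr)^{\beta_a}=0,\qquad \xi_\beta\in\{-1,0,1\}\text{ not all zero}.
\]
The product indexed by $\beta$ has modulus $e^{-\langle\beta,\lambda\rangle}$. If $\beta$ and $\beta'$ first differ in position $a$, then
\[
|\langle\beta-\beta',\lambda\rangle|\ge\lambda_a\Bigl(1-(h-1)\sum_{i\ge1}(2h)^{-i}\Bigr)\ge\lambda_a/2\ge1 .
\]
Since $\sum_{i\ge1}e^{-i}<1$, the largest nonzero term exceeds all the others combined. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
Let $P_Z=\sum_{T\supseteq Z}|S|!\,(N-|S|)!\,w_S$, where $T$ ranges over $N$-subsets of $[n]$ and $S=T\cap V$. Then $e^{-c(Z)}=P_Z(y)/P_\emptyset(y)$. These polynomials have size at most $h=100(\lceil d\rceil+N^2)$. By Lemma~\ref{lem:scales}, every $2h$-separated sequence has length less than $10D$. Thus \eqref{eq:cover} gives $\Lambda(\infty)\le I_N=O(D\log(Nd))$, and Theorem~\ref{thm:main} applies.
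\end{proof}

A kernel has order $N^2$ parameters, so this argument alone gives only $O(N^4\log N)$ for DPPs. To save a factor $N$ we use the discount in \eqref{eq:Lambda}, together with the fact that small sets have few scales.

\begin{lemma}\label{lem:sparse}
Let $\pi$ be a DPP or a $k$-DPP, let $h=100n^3$, and let $1\le s\le N$. Every $h^2$-separated sequence of sets of size at most $s$ has length at most $21ns$.
\end{lemma}

The idea is that a costly set of size $s$ carries an approximate linear dependence with $s$ coefficients. At most $n$ of these dependences are new. All other scales can be recovered from the $ns$ coefficients of the new ones, and Lemma~\ref{lem:scales} applies to these coefficients. Appendix~\ref{app:sparse} gives the full proof.

\begin{proof}[Proof of Theorem~\ref{thm:dpp}]
Lemma~\ref{lem:sparse} and \eqref{eq:cover} give $I_s=O(Ns\log N)$ for $s\le N$. Sets of finite cost have at most $N$ items, so $I_s=I_N$ for $s\ge N$. Using $1/\sigma=\sum_{s\ge\sigma}1/(s(s+1))$, we get
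\[
\Lambda(\infty)=\sum_{s<N}\frac{I_s}{s(s+1)}+\frac{I_N}{N}=O(N\log^2N).
\]
Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that, for all large $N$, some DPP on $N$ items with a real projection kernel has an initial set with
\[
\tau_{X_0}(1/4)\ge N^3\exp\bigl(-C\sqrt{\log N}\bigr).
\]
\end{theorem}

A projection DPP is also a $k$-DPP, so the exponent is sharp for both classes. The construction arranges $N^{1-o(1)}$ stages along a path. A defect in one stage costs far more than a defect in the next. The chain typically removes a defect by an exchange that goes on to create two defects in the next stage. The cost falls at every such move, yet a wave of defects survives until it has crossed all the stages. Each stage takes $N^{2-o(1)}$ steps. The proof is in Appendix~\ref{app:lower}.

\section{Discussion and Open Problems}

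We showed that the effect of the initial set on the chain of \cite{LJS} is governed by a weighted number of scales, however small $\pi(X_0)$ may be. The worst-case mixing time has order $N^2\log N$ for weighted spanning trees and is $N^{3+o(1)}$ for DPPs.

Two questions remain. First, Theorem~\ref{thm:main} holds for all SR measures, but our polynomial bounds on $\Lambda(\infty)$ need determinantal structure or a small parametrization. We do not know whether the chain mixes in $\mathrm{poly}(N)$ steps from every initial set for every SR measure. Second, a factor $e^{O(\sqrt{\log N})}$ separates Theorems~\ref{thm:dpp} and~\ref{thm:lower}, so the exact order for DPPs is open.

\begin{thebibliography}{99}\small
\bibitem{ALOV} N.~Anari, K.~Liu, S.~Oveis Gharan, and C.~Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. \emph{Annals of Mathematics}, 199:259--299, 2024.
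\bibitem{ALOVV} N.~Anari, K.~Liu, S.~Oveis Gharan, C.~Vinzant, and T.-D. Vuong. Log-concave polynomials IV: Approximate exchange, tight mixing times, and near-optimal sampling of forests. In \emph{STOC}, 2021. arXiv:2004.07220.
\bibitem{ALV} N.~Anari, Y.~P. Liu, and T.-D. Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. In \emph{FOCS}, 2022.
\bibitem{AOR} N.~Anari, S.~Oveis Gharan, and A.~Rezaei. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. In \emph{COLT}, 2016.
\bibitem{BBL} J.~Borcea, P.~Br\"and\'en, and T.~Liggett. Negative dependence and the geometry of polynomials. \emph{Journal of the AMS}, 22:521--567, 2009.
\bibitem{Branden} P.~Br\"and\'en. Polynomials with the half-plane property and matroid theory. \emph{Advances in Mathematics}, 216:302--320, 2007.
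\bibitem{CGM} M.~Cryan, H.~Guo, and G.~Mousa. Modified log-Sobolev inequalities for strongly log-concave distributions. \emph{Annals of Probability}, 49:506--525, 2021.
\bibitem{Ercan} E.~Ercan. Lorentzian entropy, subgaussian matrix concentration, and sharp functional inequalities for all matroids. arXiv:2611.00626, 2026.
\bibitem{GHZ} B.~G\"artner, M.~Henk, and G.~M. Ziegler. Randomized simplex algorithms on Klee--Minty cubes. \emph{Combinatorica}, 18:349--372, 1998.
\bibitem{GGJ} M.~X. Goemans, S.~Gupta, and P.~Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. In \emph{IPCO}, 2017.
\bibitem{HS} J.~Hermon and J.~Salez. Modified log-Sobolev inequalities for strong-Rayleigh measures. \emph{Annals of Applied Probability}, 33, 2023. arXiv:1902.02775.
\bibitem{KT} A.~Kulesza and B.~Taskar. Determinantal point processes for machine learning. arXiv:1207.6083, 2012.
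\bibitem{LJS} C.~Li, S.~Jegelka, and S.~Sra. Fast mixing Markov chains for strongly Rayleigh measures, DPPs, and constrained sampling. In \emph{NIPS}, 2016. arXiv:1608.01008.
\bibitem{OK} A.~Osinsky and I.~Kozyrev. Subset selection for matrices by column exchange. arXiv:2604.14418, 2026.
\bibitem{Radzik} T.~Radzik. Fractional combinatorial optimization. In \emph{Handbook of Combinatorial Optimization}. Kluwer, 1998.
\end{thebibliography}

\appendix

\section{Proof of Thm.~\ref{thm:fields}}\label{app:fields}

Extend $\theta$ by zero to $[n]$, and write $\theta(T)=\sum_{i\in T}\theta_i$. On the support of $\mu$, the function $\log\mu(T)-\theta(T)$ is within $\Delta'=\Delta+N$ of a constant. Put
\[
\xi=\frac{\eps}{8N^3},\qquad\Gamma=2\Delta'+\log\xi^{-1}.
\]
Call a nonempty set $A\subsetneq[n]$ a \emph{level} if $\min_{i\in A}\theta_i-\max_{i\notin A}\theta_i\ge\Gamma$. The levels are nested, so there are fewer than $n$ of them. Let $r$ be the rank function of the matroid that supports $\mu$, and put $d_A(T)=r(A)-|T\cap A|\ge0$.

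Extend $T\cap A$ to a basis of $A$. Each of the $d_A(T)$ added items $j$ has a fundamental circuit in $T+j$ that contains an item outside $A$. So at least $d_A(T)$ exchanges stay in the support and lower $d_A$. Each has weight ratio at least $e^{\Gamma-2\Delta'}\ge1$, and therefore occurs with probability $p$. An exchange that raises $d_A$ has weight ratio at most $\xi$. Hence
\[
\E\, d_A(T_{t+1})\le(1-p)\,\E\, d_A(T_t)+\xi/2,\qquad\text{and so}\qquad \E\, d_A(T_t)\le Ne^{-pt}+\xi N^2 .
\]
At $t_1=\lceil2N^2\log(8N^2/\eps)\rceil$ the last expression is at most $\eps/(4N)$. So with probability at least $1-\eps/2$, all $d_A$ vanish at time $t_1$.

The levels cut $[n]$ into blocks, and $\theta$ varies by at most $n\Gamma$ in each block. Let $\tilde\theta_i$ be the minimum of $\theta$ on the block of $i$. Then $\tilde\theta$ is a constant plus a nonnegative combination of indicators of levels. A state $T$ at which all $d_A$ vanish therefore maximizes $\tilde\theta(T)$ over the support. Comparing it with a most likely state, whose cost is at most $n$, gives
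\[
c(T)\le n+2\Delta'+Nn\Gamma .
\]
Lemma~\ref{lem:warm} completes the proof.\qed

\section{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}

For a matrix $B$ whose columns are indexed by items, $B_Z$ denotes its columns in $Z$.

\subsection{Reduction to a Projection Kernel}

\begin{lemma}\label{lem:proj}
If $\pi$ is a DPP or a $k$-DPP, there is a matrix $B\in\mathbb C^{N\times n}$ with $BB^*=I$ such that, for every $Z\subseteq[n]$,
\[
e^{-2n^3}\det(B_Z^*B_Z)\le e^{-c(Z)}\le e^{2n^3}\det(B_Z^*B_Z).
\]
\end{lemma}

\begin{proof}
Below, Gaussian matrices have independent standard complex Gaussian entries. By Gram--Schmidt, an $r\times r$ Gaussian matrix $G_r$ has $|\det G_r|^2$ distributed as a product of Gamma variables of shapes $1,\dots,r$.

Let $\pi$ be a DPP with kernel $K$. Put $A=K^{1/2}$ and $A'=(I-K)^{1/2}$. The matrix $[A,A']$ has orthonormal rows. Its squared maximal minors define a DPP on $[n]$ whose trace on $V$ has kernel $K$, and so is $\pi$. Suppose $A_S$ has independent columns, and let the rows of $\Pi$ be orthonormal coordinates on the orthogonal complement of their span. By Cauchy--Binet,
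\[
\pi(S)=\sum_{|R|=N-|S|}\bigl|\det[A_S,A'_R]\bigr|^2=\det(A_S^*A_S)\,\det(\Pi A'A'^*\Pi^*).
\]
Let $\tilde B=[A,A'G]$, with $G$ an $N\times N$ Gaussian matrix. For an $N$-set $T$ with $T\cap V=S$, the display shows that $|\det\tilde B_T|^2$ has the law of $\pi(S)|\det G_{N-|S|}|^2$. If $A_S$ has dependent columns, both quantities vanish.

For a $k$-DPP, let $\tilde B$ be block diagonal with blocks $GL^{1/2}$ and $G'$, where $G$ and $G'$ are independent Gaussian matrices of shapes $k\times N$ and $(N-k)\times N$. Then $|\det\tilde B_T|^2$ vanishes unless $|S|=k$. If $|S|=k$, it has the law of $\det(L_S)|\det G_k|^2|\det G_{N-k}|^2$. Rescale $\tilde B$ so that $\det L_S$ is replaced by $\pi(S)$.

In both cases $|\det\tilde B_T|^2$ is distributed as $\pi(S)$ times a product of at most $N$ Gamma variables with shapes in $[1,N]$. Each of these has density at most $1$ and mean at most $N$. So it lies outside $[e^{-n^2},e^{n^2}]$ with probability at most $(N+1)e^{-n^2}$. We have $2^nN(N+1)e^{-n^2}<1$ and $\binom N{|S|}\le2^N$. Hence for some outcome, $|\det\tilde B_T|^2$ is within a factor $e^{n^3}$ of $\mu(T)$ for all $T$.

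Put $B=(\tilde B\tilde B^*)^{-1/2}\tilde B$. The probability measure $|\det B_T|^2$ is within a factor $e^{2n^3}$ of $\mu$. Its inclusion probabilities are $\det(B_Z^*B_Z)$.
\end{proof}

\subsection{Counting the Scales of Small Sets}

Let $Z_1,\dots,Z_m$ be $h^2$-separated with $|Z_a|\le s$, and take $B$ from Lemma~\ref{lem:proj}. Let $\delta_a=e^{-d_a}>0$ be the least singular value of $B_{Z_a}$. All its singular values are at most $1$, so
\[
2d_a\le-\log\det(B_{Z_a}^*B_{Z_a})\le2nd_a .
\]
Since $c(Z_a)\ge h^2\ge4n^3$, Lemma~\ref{lem:proj} gives $c(Z_a)/(4n)\le d_a\le c(Z_a)$. Therefore
\begin{equation}\label{eq:sep}
d_a\ge8nh\,d_{a+1}\quad(a<m),\qquad d_m\ge2 .
\end{equation}
Choose a unit vector $x_a\in\mathbb C^n$ supported on $Z_a$ with $\|Bx_a\|=\delta_a$.

We build subspaces $U_0=\{0\}\subseteq U_1\subseteq\cdots$ of $\mathbb C^n$. Call $a$ \emph{new} if $\dist(x_a,U_{a-1})\ge\delta_a^{1/2}$, and in that case put $U_a=U_{a-1}+\mathbb Cx_a$. Otherwise call $a$ \emph{old} and put $U_a=U_{a-1}$. At most $n$ indices are new.

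Let $e_a$ be the operator norm of $B$ restricted to $U_a$. We claim that
\begin{equation}\label{eq:err}
e_{a-1}\le\delta_a/2\qquad\text{and}\qquad e_a\le2\delta_a^{1/2}.
\end{equation}
The first inequality is trivial for $a=1$. For $a>1$ it follows from the second inequality at $a-1$ and \eqref{eq:sep}. For old $a$ the second inequality follows from the first. For new $a$, write a unit vector of $U_a$ as $y+\beta x_a$ with $y\in U_{a-1}$. Then $|\beta|\le\delta_a^{-1/2}$ and $\|y\|\le2\delta_a^{-1/2}$. Its image under $B$ has norm at most $2\delta_a^{-1/2}e_{a-1}+\delta_a^{1/2}\le2\delta_a^{1/2}$. This proves \eqref{eq:err}.

Now let $a$ be old. If $x$ is a unit vector supported on $Z_a$, then splitting off its orthogonal projection on $U_{a-1}$ gives
\[
\delta_a\le\|Bx\|\le\dist(x,U_{a-1})+e_{a-1}.
\]
So $\dist(x,U_{a-1})\ge\delta_a/2$, while $\dist(x_a,U_{a-1})<\delta_a^{1/2}$. Consider the orthogonal projection from $\mathbb C^{Z_a}$ to $U_{a-1}^\perp$. Its singular values lie in $[\delta_a/2,1]$, and the least one is below $\delta_a^{1/2}$. Write the product of their squares as $e^{-\lambda_a}$. Then
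\begin{equation}\label{eq:lam}
d_a\le\lambda_a\le2n(d_a+\log2)\le4nd_a .
\end{equation}
Let $Y_a$ be the matrix whose columns are the vectors $x_{a'}$ with $a'<a$ new. Let $I_{Z_a}$ be the matrix of coordinate vectors of $Z_a$. By the Schur complement formula,
\[
e^{-\lambda_a}=\frac{\det\Gram[Y_a,I_{Z_a}]}{\det\Gram[Y_a]} .
\]
Both Gram matrices are nonsingular, so their order is at most $n$.

Take as variables the entries of each new $x_{a'}$ on $Z_{a'}$, together with their complex conjugates. There are at most $D=2ns\le h$ variables, and they are the same for all old $a$. Each Gram entry is a sum of at most $n$ monomials of degree at most $2$. So both determinants are integer polynomials of degree at most $2n$, with sum of absolute coefficients at most $n!\,n^n\le2^h$.

By \eqref{eq:sep} and \eqref{eq:lam}, old indices $a<a'$ satisfy $\lambda_a\ge2h\lambda_{a'}$, and every $\lambda_a$ is at least $2$. Lemma~\ref{lem:scales} shows that fewer than $20ns$ indices are old. Hence $m\le n+20ns\le21ns$.\qed

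\section{Proof of Thm.~\ref{thm:lower}}\label{app:lower}

Notation introduced in this appendix is local to it. Throughout, $N$ is large and $o(1)$ refers to $N\to\infty$. Put
\[
b=1000,\qquad \ell=\lceil5\sqrt{\log N}\rceil,\qquad M=\lceil e^{10\ell}\rceil,\qquad\eta=M^{-10},
\]
\[
H=30b^2M^{30},\qquad\gamma=M^{41},\qquad J=\lfloor N/M^{43}\rfloor .
\]
Thus $M=e^{O(\sqrt{\log N})}$, and $M$ exceeds every fixed power of $\log N$.

\subsection{A Height Process and its Determinantal Realization}

Take a path with $4J$ edges, divided into $J$ \emph{stages}. From left to right, stage $s$ has edges $(s,0),\dots,(s,3)$. The left endpoint of edge $(s,i)$ is also called $(s,i)$, and the last vertex is $(J+1,0)$. We call $i$ the \emph{type}. Each edge carries an integer \emph{height} $f$ in a given range, and each vertex has two weights $\alpha^-$ and $\alpha^+$:
\[
\begin{array}{c|cccc}
\text{type}&0&1&2&3\\\hline
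\text{range of }f&[0,H]&[-1,0]&[-1,1]&[0,1]\\
\alpha^-&\eta&b&1&1\\
\alpha^+&M&1&b&b^2
\end{array}
\]
The \emph{charge} $q_v$ of a vertex is the height on its right minus the height on its left, where missing edges have height $0$. Put $\rho_v^\pm=\alpha_v^\pm\mp q_v/\gamma$. Since $H=o(\gamma\eta)$, we have $\rho_v^\pm=(1+o(1))\alpha_v^\pm$ uniformly.

A \emph{move} $(v,w,\pm)$, with $v$ to the left of $w$, adds $\pm1$ to the heights of all edges between $v$ and $w$. It changes $q_v$ by $\pm1$ and $q_w$ by $\mp1$, and no other charge. It is \emph{legal} if all heights stay in range and the absolute height of its first edge decreases. The \emph{height process} performs each legal move at rate $\rho_v^\pm\rho_w^\mp$, in continuous time. The state $f=0$ is absorbing.

\begin{lemma}\label{lem:survive}
Start with $f(1,0)=H$ and all other heights zero. With probability $1-o(1)$, the height process is not absorbed by time $JM^{40}$.
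\end{lemma}

We first deduce the theorem from this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Give each vertex $v$ a class of $\gamma(\alpha_v^-+\alpha_v^+)$ items. This uses at most $2(J+1)M^{42}\le N$ items. The remaining items will never be selected. Let $k=\gamma\sum_v\alpha_v^-$. A $k$-set $S$ of class items defines charges by
\[
|S\cap\text{class }v|=\gamma\alpha_v^-+q_v .
\]
The height $f_e$ of an edge is the sum of the charges to its left. Class $v$ then has $\gamma\rho_v^-$ selected and $\gamma\rho_v^+$ unselected items. Let $\kappa_e=2^{r}$, where $r$ is the number of edges to the right of $e$, and put $g(S)=\sum_e\kappa_e|f_e|$.

We build a real matrix, depending on a parameter $z>0$, with one block of rows for each vertex. An item of class $v$ has a column supported on block $v$. The unused items have zero columns. An edge $e=vw$ with range $[-a,a']$, where $v$ is the left endpoint, has $a+a'$ auxiliary columns supported on blocks $v$ and $w$. Of these, $a'$ have \emph{home} $v$ and $a$ have home $w$. Block $v$ has $\gamma\alpha_v^-$ rows, plus one row for each auxiliary column with home $v$. Fill all permitted positions with algebraically independent real numbers. Then multiply the entries of each auxiliary column of $e$ outside its home block by $z^{\kappa_e}$.

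Let $D_S(z)$ be the determinant of all auxiliary columns together with the columns of $S$. Expand it along the row blocks. A term assigns each auxiliary column to one of its two blocks, in such a way that all blocks become square. Counting the columns assigned to the left of each edge shows that this happens exactly when, for every $e$,
\[
\#\{\text{columns of $e$ sent right of home}\}-\#\{\text{columns of $e$ sent left of home}\}=f_e .
\]
Such an assignment exists if and only if all heights are in range. In that case the least power of $z$ that occurs is $z^{g(S)}$. Different assignments give different monomials in the chosen entries, so nothing cancels. Thus $D_S(z)=C_Sz^{g(S)}(1+o_{z\to0}(1))$ with $C_S\neq0$ when the heights are in range, and $D_S=0$ otherwise.

For small $z$, let $\pi_z(S)\propto D_S(z)^2$. Project the item columns on the orthogonal complement of the auxiliary columns. This shows that $\pi_z$ is proportional to the squared maximal minors of a real $k\times N$ matrix. So it is a projection DPP.

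Since $\pi_z$ is homogeneous, the chain $(X_t)$ makes only exchanges, each proposed with probability $p$. An exchange inside a class leaves $f$ unchanged. An exchange between two classes is a move. It changes $|f_e|$ by $\pm1$ on each edge it covers, so $g$ changes by a nonzero amount whose sign is decided by the first edge.

Fix $N$ and let $z\to0$. Then $\pi_z(f=0)\to1$. The Metropolis acceptance probability tends to $1$ for legal moves and to $0$ for the others. So, over any fixed number of steps, the heights converge in law to the discrete chain that performs each legal move with probability $p\gamma^2\rho_v^\pm\rho_w^\mp$. Running this chain at the times of a Poisson process of rate $2N^2/\gamma^2$ gives the height process.

With probability $1-o(1)$, this Poisson process has at least
\[
t_*=\lfloor N^2JM^{40}/\gamma^2\rfloor\ge N^3M^{-86}
\]
points before time $JM^{40}$. By Lemma~\ref{lem:survive}, the discrete chain is not absorbed after $t_*$ steps, with probability $1-o(1)$. Choose $X_0$ with the heights of that lemma, and then choose $z$ small enough. The law of $X_{t_*}$ is at distance at least $1/2$ from $\pi_z$.
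\end{proof}

\subsection{Moves Remain Local}

We turn to Lemma~\ref{lem:survive}. Put
\[
E_s=4|f(s,1)|+2|f(s,2)|+|f(s,3)|\in[0,7],
\]
and call stage $s$ \emph{active} if $E_s>0$. No legal move crosses an inactive stage $s$, because a $+$ move cannot cover edge $(s,1)$ and a $-$ move cannot cover edge $(s,3)$. Hence a move activates at most one stage.

A legal move \emph{originates} in stage $s$ if its left endpoint is some $(s,i)$. It is a \emph{service} if $i=0$, and then its sign is $-$. Every other legal move originates in an active stage $s$ and lowers $E_s$ by at least $1$. We call such a move an \emph{intrusion} if it activates a stage, and \emph{regular} otherwise. We record two facts.
\begin{enumerate}
\item[(F1)] Every active stage has a regular move of rate at least $1/2$. To see this, take the move that covers just one nonzero edge of type $1$, $2$ or $3$.
\item[(F2)] An intrusion from a vertex $v$ of stage $s$ has sign $-$ and ends at $(s',2)$ or $(s',3)$, where $s'$ is the first inactive stage after $s$. When one is legal, $(v,(s+1,0),-)$ is a legal regular move. The total rate of intrusions from $v$ is at most $4b^2/M$ times the rate of that move.
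\end{enumerate}

The \emph{truncated process} suppresses every move that would create $\ell$ consecutive active stages. Regular moves are never suppressed. In the truncated process a move covers at most $4\ell$ edges. Hence, for large $N$:
\begin{enumerate}
\item[(F3)] The moves that change a given charge have total rate at most $16\ell b^2M\le M^2$. The moves that lower the charge of a given type $0$ vertex, including its services, have total rate at most $16\ell\eta M\le\eta M^2$.
\end{enumerate}

Fix a stage $t$. For $s\le t$ let $\omega_s=e^{(s-t)/\ell}$. Let $r_s<\ell$ be the number of consecutive active stages $s,s+1,\dots$, counting only stages up to $t$. Define
\[
\Phi_t=\sum_{s\le t,\ s\text{ active}}\omega_s\bigl(\ell+32^{r_s-\ell}E_s\bigr),\qquad Y_t=e^{\Phi_t}-1,
\]
and put $Y_0=0$. Since $\sum_s\omega_s\le2\ell$, we have $\Phi_t\le4\ell^2$.

\begin{lemma}\label{lem:lyap}
The generator $\mathcal L$ of the truncated process satisfies $\mathcal LY_t\le-Y_t/M+M^{-7}$.
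\end{lemma}

\begin{proof}
Only moves that originate in a stage $s\le t$ affect $\Phi_t$.

A regular move from stage $s$ increases no $r_{s'}$ and lowers $E_s$. Among the stages up to $t$, it can raise only $E_{s+i}$ with $1\le i<r_s$. For these stages $r_{s+i}=r_s-i$ and $\omega_{s+i}\le2^i\omega_s$. So $\Phi_t$ falls by at least
\[
\omega_s32^{r_s-\ell}\Bigl(1-7\sum_{i\ge1}16^{-i}\Bigr)\ge2\omega_s32^{-\ell}.
\]
Thus $e^{\Phi_t}$ falls by at least the fraction $\omega_s32^{-\ell}$.

A service or intrusion from stage $s$ activates at most one stage. It can increase only the terms of stages at distance less than $\ell$ from $s$. So it raises $\Phi_t$ by at most $e\,\omega_s(\ell+2\ell\cdot\frac7{32})\le4\ell\omega_s$. By convexity and $\omega_s\le1$, it raises $e^{\Phi_t}$ by at most the fraction $\omega_se^{4\ell}$.

We have $4b^2e^{4\ell}/M\le\frac1232^{-\ell}$. So by (F2), intrusions cancel at most half of the decrease due to regular moves. The sum of $\omega_s$ over active stages $s\le t$ is at least $\Phi_t/(2\ell)$. Now (F1) and (F3) give
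\[
\mathcal Le^{\Phi_t}\le e^{\Phi_t}\Bigl(-\frac{32^{-\ell}}{8\ell}\Phi_t+2\ell e^{4\ell}\eta M^2\Bigr)\le e^{\Phi_t}\Bigl(-\frac{2\Phi_t}M+M^{-7}\Bigr).
\]
Finally use $\Phi_te^{\Phi_t}\ge Y_t$ and $e^{\Phi_t}=Y_t+1$.
\end{proof}

From any state of the truncated process, Gr\"onwall's inequality and optional stopping give
\begin{align}
\E\,Y_t(\vartheta)&\le e^{4\ell^2-\vartheta/M}+M^{-6}\le2M^{-6}\qquad\text{for times }\vartheta\ge M^2,\label{eq:mean}\\
\Pr\Bigl[\sup_{[0,\vartheta]}Y_t\ge y\Bigr]&\le\frac{Y_t(0)+\vartheta M^{-7}}{y}\qquad\text{for }\vartheta,y>0.\label{eq:max}
\end{align}
A move can be suppressed only if at least $\ell/3$ consecutive stages are already active. If the last of them is $t$, then $\Phi_t\ge e^{-1/3}\ell^2/3\ge\ell^2/5$, so $Y_t\ge N^5-1$. In the initial state of Lemma~\ref{lem:survive}, all $Y_t$ vanish. By \eqref{eq:max} and a union bound over $t$, the truncated and original processes can be coupled to agree up to time $N$ with probability $1-o(1)$. Since $(J+11)M^{40}\le N$, we work with the truncated process from now on.

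\subsection{Each Stage Feeds the Next}

Let $Q_s$ be the charge of vertex $(s,0)$. Then $Q_s\ge-1$ and $f(s,0)\in\{Q_s,Q_s+1\}$. Divide time into \emph{epochs} of length $M^{10}=1/\eta$. By (F3), the number of jumps of $Q_s$ in an epoch is dominated by a Poisson variable of mean $M^{12}$. So it exceeds $M^{13}$ with probability at most $e^{-M}$, and the expected excess is also at most $e^{-M}$.

\begin{lemma}\label{lem:epoch}
Condition on any state at the start of an epoch.
\begin{enumerate}
\item[(i)] For $s\le J$, the expected number of downward jumps of $Q_s$ in the epoch is at most $1.1b^2$.
\item[(ii)] Let $s<J$. If initially $Q_s\ge2M^{13}$ and $Q_{s+1}\le H-2M^{13}$, then the expected number of upward jumps of $Q_{s+1}$ in the epoch is at least $1.7b^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:mean} and Markov's inequality, for each $t$ the expected time in the epoch with $Y_t>1$ is at most $M^2+2M^4\le3M^4$. Below, the nonexistent stage $0$ counts as inactive.

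(i) If $Y_s\le1$, then stages $s-1$ and $s$ are inactive. The only moves that lower $Q_s$ are then the services ending at $(s,1)$, $(s,2)$ or $(s,3)$. Their total rate is at most $(1+o(1))\eta(1+b+b^2)$. At all other times the rate is at most $\eta M^2$. So the expected number of downward jumps is at most
\[
(1+o(1))(1+b+b^2)+3\eta M^6\le1.1b^2 .
\]

(ii) Call a state \emph{ready} if
\[
Y_{s-1}\le1,\qquad Y_{s+1}\le1,\qquad f(s,0)\ge1,\qquad f(s+1,0)\le H-2 .
\]
In a ready state, stages $s-1$, $s$ and $s+1$ are inactive. The last two conditions hold throughout the epoch with probability $1-o(1)$. So the expected time spent in ready states, excluding the last $M$ time units of the epoch, is $(1-o(1))/\eta$.

In a ready state, the service $((s,0),(s,3),-)$ occurs at rate $(1+o(1))\eta b^2$. It does not change $Y_{s-1}$. Consider the $M$ time units that follow it. By \eqref{eq:max}, stage $s-1$ becomes active in this period with probability at most $2/(e^\ell-1)=o(1)$. By (F3), another service occurs in stage $s$ or $s+1$ with probability at most $2\eta M^3=o(1)$.

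Until one of these events happens, and while stage $s+1$ is inactive, the only moves that affect stages $s$ and $s+1$ are non-service moves originating in stage $s$. The table lists an intended sequence of four such moves. Its last column gives the total rate of the competing ones. Rates are given up to factors $1+o(1)$.
\[
\begin{array}{c|c|c|c}
(f(s,1),f(s,2),f(s,3))&\text{intended move}&\text{rate}&\text{competing rate}\\\hline
(-1,-1,0)&((s,2),(s+1,1),+)&b^2&2b+2\\
(-1,0,1)&((s,3),(s+1,0),-)&M&O(1)\\
(-1,0,0)&((s,1),(s+1,1),+)&b&2\\
(0,1,1)&((s,i),(s+1,0),-),\ i\in\{2,3\}&2M&O(1)
\end{array}
\]
The service produces the first row, and each intended move produces the next row. The first and third moves raise $f(s+1,0)$, which stays in range. The second and fourth raise $Q_{s+1}$. Neither the service nor any intended move is suppressed, and stage $s+1$ remains inactive.

Since $b=1000$, the whole sequence is completed within time $M$ with probability at least $0.98$. Successful sequences occupy disjoint time intervals, because stage $s$ is active until their last move. So the expected number of upward jumps of $Q_{s+1}$ is at least $2\cdot0.98\cdot(1-o(1))b^2\ge1.7b^2$.
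\end{proof}

\subsection{Proof of Lemma~\ref{lem:survive}}

Observe the process at the ends of epochs, and rescale:
\[
x_s(y)=\frac{Q_s(yM^{40})}{b^2M^{30}},\qquad y\in M^{-30}\mathbb Z\cap[0,J+11].
\]
Intervals below refer to these grid points. The height $H$ corresponds to $x_s=30$.

Clip the increment of $Q_s$ in each epoch to $[-M^{13},M^{13}]$. With probability $1-o(1)$ no increment is altered, and clipping changes each conditional mean by at most $e^{-M}$. By Lemma~\ref{lem:epoch}, the conditional mean of a clipped increment is always at least $-2b^2$. For $Q_{s+1}$ it is at least $b^2/2$ whenever $x_s\ge0.1$ and $x_{s+1}\le29$.

Consider any run of at most $11M^{30}$ consecutive epochs. By Azuma's inequality, the sum of the clipped increments differs from the sum of their conditional means by more than $b^2M^{30}/100$ with probability $e^{-\Omega(M^4)}$. Take a union bound over the at most $N^3$ choices of a stage and a run. With probability $1-o(1)$, the following hold whenever $0\le y'-y\le11$:
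\begin{enumerate}
\item[(a)] $x_s(y')\ge x_s(y)-2(y'-y)-0.01$ for all $s\le J$.
\item[(b)] For $s<J$, if $x_s\ge0.1$ and $x_{s+1}\le29$ on $[y,y')$, then $x_{s+1}(y')\ge x_{s+1}(y)+(y'-y)/2-0.01$.
\end{enumerate}

On this event we show by induction that $x_s\ge0.1$ on $[s,s+10]$ for every $s\le J$. For $s=1$ this follows from $x_1(0)=30$ and (a).

Assume the claim for some $s<J$, and let $y\in[s,s+10]$. If $x_{s+1}\le29$ on $[s,y)$, then (b) and $Q_{s+1}\ge-1$ give
\[
x_{s+1}(y)\ge(y-s)/2-0.1 .
\]
Otherwise take the last point of $[s,y)$ at which $x_{s+1}>29$. Apply (a) for the next epoch and (b) afterwards. This gives $x_{s+1}(y)\ge28$, so the displayed inequality holds in this case too. Hence $x_{s+1}\ge0.4$ on $[s+1,s+10]$, and $x_{s+1}(s+10)\ge4.9$. By (a), $x_{s+1}\ge2$ on $[s+10,s+11]$. This completes the induction.

In particular $x_J(J)\ge0.1$, so $f\ne0$ at time $JM^{40}$.\qed

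\end{document}
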